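# On Rank, Sparsity, and Weak Components in Poisson Tensor Factorizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse count tensors are commonly modeled as Poisson observations of a nonnegative CP tensor. Chi and Kolda asked whether this structure yields a rigorous criterion for choosing the rank. We give such a criterion and study how weak a component can be and still be counted. The order and the largest candidate rank are fixed throughout. The criterion runs in polynomial time, and for every mean tensor it overshoots the rank with probability at most $\alpha$.

To describe its power, suppose that the factor matrices are well conditioned and that $R$ strong components carry $\nu$ counts, where $\nu$ is at least a constant times the largest dimension $I$. Suppose also that the remaining weak components do not concentrate on slices that the strong ones rarely use. In the worst case, a weak component must carry on the order of $\sqrt{\nu I}$ counts to be estimated, and for matrices it needs as many to be detected. For tensors, weak components in general position are counted correctly once they carry on the order of $\sqrt\nu$ counts, provided that the total rank is at most the generic rank of $R\times\cdots\times R$ tensors. Neither this rate nor the bound on the total rank can be improved. For a single weak component we find the minimax threshold in every position: it is $\sqrt\nu$, $\sqrt\nu\,I^{1/4}$, or $\sqrt{\nu I}$, according to an explicit rule.

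## 1. Introduction

Many data sets record how often an event with several attributes occurs, such as a message with a sender, a recipient, and a date. Let $\mathcal X$ be such an array, of size $I_1\times\cdots\times I_N$, and let $I=\max_n I_n$. In the Poisson tensor factorization of Chi and Kolda [8], the entries of $\mathcal X$ are independent Poisson variables with mean

$$\mathcal M=\sum_{r=1}^{S}\lambda_r\,a_r^{(1)}\circ\cdots\circ a_r^{(N)}.\tag{1.1}$$

Each $a_r^{(n)}$ is a probability vector, so the weight $\lambda_r$ is the expected number of counts produced by component $r$.

Fitting algorithms take the number of components as an input. Chi and Kolda list its choice among the hardest questions left open by their work. Since $\mathcal M$ may always contain another component of tiny weight, no rule can always be right. We therefore ask for a rule that rarely reports too many components, and for the smallest weight at which such a rule finds them all.

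One might expect that a component becomes visible when it can be fitted. Against a background of $\nu$ counts, a component of weight $\tau$ contributes about $\tau^2/\nu$ to the log-likelihood, and it has on the order of $I$ parameters. This suggests the threshold $\tau\asymp\sqrt{\nu I}$, which is correct for matrices.

For tensors it can be too large by a factor of $\sqrt I$. We use $R$ strong components to compress the data to an $R\times\cdots\times R$ core. Because the weak components are nonnegative, they do not vanish under this compression. An $R\times R$ matrix cannot have rank above $R$, but an $R\times R\times R$ tensor can. The core can thus reveal components whose factors cannot be recovered from the data.

### 1.1. Contributions

The order $N$ and the ranks are fixed, and the constants below depend on them.

- We develop a polynomial-time rank criterion, CP-TCT, which thins the counts, compresses them, and tests the result. Its probability of overshooting is at most $\alpha$, with no assumption on $\mathcal M$ (Theorem 3.2).

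The next results concern $R$ strong components of total weight $\nu\ge CI$ and weak components of total weight $\tau$, with weights in fixed proportions within each group. They require the regularity in Assumption 2.1, which allows zero entries and arbitrarily uneven slice totals. The lower bounds are minimax bounds for cubical tensors.

- Let $g$ be the generic rank of $R\times\cdots\times R$ tensors. If $S\le g$ and the weak components are in general position, then CP-TCT finds the rank once $\tau\ge C\sqrt\nu$, and no rule does better. For three-way data with ten strong components, this covers every total rank up to 36.
- If $S>g$, the rate $\sqrt\nu$ fails on an open set of positions. For $S\le R^{N-1}$, a weight of order $\sqrt\nu\,I^{1/4}$ suffices in general position.
- For one weak component we determine the threshold in every position (Corollary 3.6).
- When the average number of counts per slice is a large constant, we determine exactly when weak components with a vanishing share of the counts can be counted, whatever their number (Corollary 3.7).

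### 1.2. Related Work

Statistical theory for low-rank count arrays has mostly concerned estimation. Jain and Orlitsky [13] learn low-rank probability matrices from a linear number of samples. For tensors, error bounds and minimax rates appear in [19, 23, 24], and the Fisher information is computed in [18]. The estimators in these works take a rank or a rank bound as input.

Rigorous methods for choosing the number of components usually reduce the question to the rank of a matrix. This is done for multivariate mixtures in [14, 15], for count matrices in [16], and for graphs in [6]. The last of these splits counts into independent parts, a device developed more generally in [20]. We use it as well. Our lower bound for $N=2$ shows the cost of passing to a two-way marginal.

The closest idea is the core consistency diagnostic of Bro and Kiers [5], which judges a CP fit by how close its Tucker core is to diagonal. It is used as a heuristic. That the rank of a small tensor can be certified beyond its side lengths is classical [22], and such constraints underlie phylogenetic invariants [1]. To our knowledge, the dimension-free detection threshold and the matching lower bounds proved here are new.

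We borrow several tools. The use of the cut norm for sparse random matrices follows Guédon and Vershynin [11]. We combine the algorithm of Alon and Naor [2] with Wedderburn rank reduction [9]. One of our tests uses products of independent samples, as in high-dimensional tests for a mean [7]. The lower bounds use the standard second-moment method [12].

## 2. Notation and Preliminaries

### 2.1. Notation

We write $e$ for the all-ones vector and $e_r$ for a coordinate vector. The symbols $\circ$, $*$, $\otimes$, and $\times_n$ denote the outer, elementwise, Kronecker, and mode-$n$ products. The mode-$n$ unfolding of $\mathcal X$ is $X_{(n)}$. The norm $\|\cdot\|$ is Euclidean or Frobenius, $\|\cdot\|_1$ is the sum of the absolute entries, and $\sigma_k$ is the $k$th largest singular value. The set of real tensors of CP rank at most $s$, of whatever size is under discussion, is $\mathcal R_s$.

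A *feature* is a vector with entries in $[-1,1]$. Given matrices $F^{(n)}$ whose columns are features, the *core* of $\mathcal X$ is

$$\mathcal X[F]=\mathcal X\times_1F^{(1)\mathsf T}\cdots\times_NF^{(N)\mathsf T}.$$

Passing to a core does not increase rank. Neither does passing to a *marginal*, that is, summing over some of the modes.

For a matrix $Y$, let $\|Y\|_\square$ be the maximum of $u^{\mathsf T}Yv$ over features $u,v$. Let $\delta_s(Y)$ be the distance in this norm from $Y$ to the matrices of rank at most $s$. If $U$ and $G$ each consist of $k$ features, then $\|U^{\mathsf T}ZG\|\le k\|Z\|_\square$ for every $Z$. Hence

$$\sigma_t(U^{\mathsf T}YG)\le k\,\delta_{t-1}(Y),\qquad 1\le t\le k.\tag{2.1}$$

### 2.2. The Poisson Distribution and Thinning

Assign each count of $\mathcal X$ independently and uniformly to one of $q$ pieces. The pieces are then independent Poisson tensors with mean $\mathcal M/q$. This operation is called *thinning*.

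If $\Phi$ has entries in $[-1,1]$, then $\langle\Phi,\mathcal X\rangle$ has variance at most $\|\mathcal M\|_1$, and Bernstein's inequality gives

$$P\Big(\langle\Phi,\mathcal X-\mathcal M\rangle>\sqrt{2\|\mathcal M\|_1x}+x\Big)\le e^{-x}.\tag{2.2}$$

A Poisson variable $z$ with mean $m$ satisfies

$$E\frac{m}{z+1}\le1,\qquad E\frac{m^2}{(z+1)^2}\le E\frac{2m^2}{(z+1)(z+2)}\le2.\tag{2.3}$$

### 2.3. Weak Components and Their Shadows

Let $A^{(n)}$ be the $I_n\times S$ factor matrices of (1.1), and let all weights be positive. Call the first $R$ components *strong* and the others *weak*, where $1\le R<S$. Put

$$\nu=\sum_{r\le R}\lambda_r,\qquad \tau=\sum_{r>R}\lambda_r,\qquad \varepsilon=\tau/\nu .$$

We always assume $\tau\le\nu$. The relative weights are $p_r=\lambda_r/\nu$ for $r\le R$ and $\omega_r=\lambda_r/\tau$ for $r>R$.

Let $B^{(n)}$ consist of the first $R$ columns of $A^{(n)}$. In mode $n$, let $\mu=B^{(n)}p$ and $\|v\|_\mu^2=\sum_iv_i^2/\mu_i$, with $0/0=0$.

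**Assumption 2.1** ($\kappa$-regularity). In every mode, $\|A^{(n)}y\|_1\ge\kappa\|y\|_1$ for all $y$, and $\|a_r^{(n)}\|_\mu\le1/\kappa$ for all $r$.

The first condition implies that the real and nonnegative ranks of $\mathcal M$ both equal $S$. The second matters only for weak components, since $a_r^{(n)}\le\mu/p_r$ for strong ones.

The *shadow* of component $r$ in mode $n$ is

$$c_r^{(n)}=\arg\min_{c\in\mathbb R^R}\|a_r^{(n)}-B^{(n)}c\|_\mu .$$

Thus $c_r^{(n)}=e_r$ for $r\le R$. The residual is orthogonal to $\mu$ in the weighted inner product, so its entries sum to zero. It follows that $e^{\mathsf T}c_r^{(n)}=1$. In particular, a shadow is never small.

The *shape* of the model is the list $\theta$ consisting of $p$, $\omega$, and the weak shadows. Shapes form an open subset of an affine space whose dimension does not depend on $I$. "Almost every shape" and "general position" refer to Lebesgue measure on this space.

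A shape defines two tensors of size $R\times\cdots\times R$:

$$\mathcal D=\sum_{r\le R}p_r\,e_r\circ\cdots\circ e_r,\qquad \mathcal C=\sum_{r>R}\omega_r\,c_r^{(1)}\circ\cdots\circ c_r^{(N)}.$$

Let $\mathbb T$ be the space of all tensors $\sum_n\mathcal D\times_nZ_n$ with $Z_n\in\mathbb R^{R\times R}$. Equivalently, $\mathbb T$ consists of the tensors supported on multi-indices with at least $N-1$ equal coordinates.

**Definition 2.2.** A shape

- is *exposed* if $\liminf_{t\downarrow0}t^{-1}\operatorname{dist}(\mathcal D+t\,\mathcal C,\mathcal R_{S-1})>0$;
- is *independent* if, for some $n$, the $S$ vectors $\bigotimes_{m\ne n}c_r^{(m)}$ are linearly independent;
- is *reducible* if $\mathcal C-\mathcal C'\in\mathbb T$ for some positive combination $\mathcal C'$ of $S-R-1$ outer products of vectors that each sum to one;
- *has twins* if two different components, strong or weak, have the same shadow in every mode.

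## 3. CP-TCT: Thin, Compress, and Test

### 3.1. The Rank Problem

A possibly randomized rule $\hat S$ is *honest at level $\alpha$* if, for every $\mathcal M\ge0$, it exceeds the nonnegative rank of $\mathcal M$ with probability at most $\alpha$. We seek an honest rule that returns $S$ for the smallest possible $\tau$.

Our rule learns features from some pieces of the data and tests on others. It obtains features in two ways. The first is given by the following lemma, which is proved in Appendix A.

**Lemma 3.1.** *There are an absolute constant $\rho>0$ and an algorithm, polynomial-time for fixed $k$, that finds for any matrix $Y$ two sign matrices $U,G$ with $k$ columns such that*

$$\sigma_k(U^{\mathsf T}YG)\ge(\rho/k)^k\,\delta_{k-1}(Y).$$

The second is averaging. Take a count tensor, a mode $n$, and features $\phi_m$ for the modes $m\ne n$. Their *slice average* is the mode-$n$ feature whose $i$th entry is the mean of $\prod_{m\ne n}\phi_m(i_m)$ over the counts with $i_n=i$. An empty slice gets the value zero. If a feature is given for only one mode, we use $e$ in the others.

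### 3.2. CP-TCT Main Loop

Given a largest candidate rank $S_{\max}$ and a level $\alpha\in(0,1)$, set

$$T=NS_{\max}+2,\qquad q=T+4,\qquad \beta=\frac{\alpha}{1+N+(N+2)S_{\max}},$$

$$\bar\nu=2\|\mathcal X\|_1+1/\beta,\qquad x=2I+\log(1/\beta),\qquad \bar t=\sqrt{2\bar\nu x}+x .$$

**Algorithm 1 (CP-TCT).** Thin $\mathcal X$ into $q$ pieces $\mathcal X_0,\dots,\mathcal X_T,\mathcal X',\mathcal X'',\mathcal X'''$. For each $k=1,\dots,S_{\max}$, make the following pass.

1. *Marginal test.* For each mode $n$, let $n'$ be the next mode in cyclic order. Let $Y$ be the $(n,n')$ marginal of $\mathcal X_0$, and compute $U,G$ by Lemma 3.1. Certify $k$ if $\sigma_k(U^{\mathsf T}YG)>k\bar t$.
2. *Features.* Let $F_1^{(n)}$ consist of the slice averages in $\mathcal X_1$ of the $k$ columns of this $G$. For $t=1,\dots,T-1$, form $F_{t+1}^{(n)}$ by appending to $F_t^{(n)}$ the vector $e$ and the slice averages in $\mathcal X_{t+1}$ of every choice of one column from each $F_t^{(m)}$, $m\ne n$.
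3. *Core test.* For $t\in\{1,T\}$, let $K$ be the number of entries of $\mathcal X'[F_t]$. Certify each $s\le S_{\max}$ for which
$$\operatorname{dist}(\mathcal X'[F_t],\mathcal R_{s-1})>\sqrt{K\bar\nu/\beta}.$$
4. *Gram test.* For each mode $n$, let $d_i$ be one plus the total of slice $i$ of $\mathcal X'$. Put
$$Z''=\operatorname{diag}(d)^{-1/2}X''_{(n)}\bigotimes_{m\ne n}F_1^{(m)},$$
and define $Z'''$ in the same way. Certify each $s\le\min(S_{\max},k^{N-1})$ for which the $s$th largest eigenvalue of the symmetric part of $Z''^{\mathsf T}Z'''$ exceeds $k^{N-1}\sqrt{2I/\beta}$.

Return the largest certified number, or zero if there is none.

For fixed $N$ and $S_{\max}$, the core test is a decision problem over the reals in a bounded number of variables, so it can be solved in polynomial time [21]. The whole algorithm then takes time polynomial in $I$ and $\|\mathcal X\|_1$.

**Theorem 3.2** (Honesty). *For every $\mathcal M\ge0$, the output of CP-TCT is at most the real CP rank of $\mathcal M$ with probability at least $1-\alpha$. In particular, CP-TCT is honest.*

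*Proof.* Consider the following events.

- (E1) $\|\mathcal M\|_1\le\bar\nu$.
- (E2) For a given $n$, $\|Y-EY\|_\square\le\sqrt{2\|\mathcal M\|_1x}+x$.
- (E3) For given $k$ and $t$, $\|(\mathcal X'-\mathcal M/q)[F_t]\|^2\le K\|\mathcal M\|_1/\beta$.
- (E4) For given $k$ and $n$, $\|W''^{\mathsf T}W'''\|\le k^{N-1}\sqrt{2I/\beta}$.

In (E4), $W''=Z''-\bar Z$ and $W'''=Z'''-\bar Z$, where $\bar Z$ is the common mean of $Z''$ and $Z'''$ given the other pieces.

Each event fails with probability at most $\beta$. If (E1) fails, then

$$\|\mathcal M\|_1-\|\mathcal X\|_1>\tfrac12\big(\|\mathcal M\|_1+1/\beta\big)\ge\sqrt{\|\mathcal M\|_1/\beta},$$

and Chebyshev's inequality applies. For (E2), apply (2.2) to the at most $4^I$ pairs of sign vectors. For (E3), condition on the features and use Markov's inequality.

For (E4), let $m_i$ be the mean total of slice $i$ in one piece. The rows of $W''$ and $W'''$ are conditionally independent and centered. The $i$th row of either has expected squared norm at most $k^{N-1}m_i/d_i$. By (2.3),

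$$E\|W''^{\mathsf T}W'''\|^2\le k^{2N-2}\,E\sum_i(m_i/d_i)^2\le2k^{2N-2}I,$$

and Markov's inequality applies again.

There are $1+N+(N+2)S_{\max}$ events, so all of them hold with probability at least $1-\alpha$. Suppose that they do and that $s$ exceeds the rank of $\mathcal M$. Then $EY$, $\mathcal M[F_t]$, and $\bar Z$ all have rank below $s$. The marginal test does not certify $s$, by (2.1). The core test does not, by (E3).

Finally, the quadratic forms of $Z''^{\mathsf T}Z'''$ and $W''^{\mathsf T}W'''$ agree on the null space of $\bar Z$, which has codimension below $s$. By the Courant–Fischer theorem and (E4), the Gram test does not certify $s$. ∎

The proof uses only that the features are bounded and independent of the test pieces. They could equally be computed from a CP-APR fit [8] to a separate piece, without affecting honesty.

### 3.3. Detection Theory for CP-TCT

Our main result has two halves. They are proved in §4 and §5.

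**Theorem 3.3** (Sufficient weight). *Fix $N\ge2$, $R<S\le S_{\max}$, a shape $\theta$, $\kappa>0$, and $\alpha$. There are $\eta,\delta,C>0$, depending only on these, with the following property. Let $\mathcal M$ be $\kappa$-regular with shape within $\eta$ of $\theta$, and let $\nu\ge CI$. Then CP-TCT returns $S$ with probability at least $1-2\alpha$ in each of these cases:*

- *(a) $\theta$ is exposed and $\tau\ge C\sqrt\nu$;*
- *(b) $\theta$ is independent and $\tau\ge C\sqrt\nu\,I^{1/4}$;*
- *(c) $\tau\ge C\sqrt{\nu I}$;*
- *(d) $N\ge3$, $\theta$ has no twins, and $\tau\ge C\nu^{1-\delta}$.*

**Theorem 3.4** (Necessary weight). *Fix $N\ge2$, $R<S$, and a shape $\theta$. There is $\kappa>0$ such that, for all $\eta,\alpha>0$, there is $c>0$ with the following property. Let every mode have size $I\ge2R(S-R)$, let $\nu\ge I$, and let $\tau>0$. Let $\mathfrak M$ be the class of $\kappa$-regular models with these totals and with shape within $\eta$ of $\theta$. In each case below, every rule that is honest at level $\alpha$ returns $S$ with probability at most $2\alpha$ for some model in $\mathfrak M$:*

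- *(a) $\tau\le c\sqrt\nu$;*
- *(b) $\theta$ is reducible and $\tau\le c\sqrt\nu\,I^{1/4}$;*
- *(c) $N=2$ or $\theta$ has twins, and $\tau\le c\sqrt{\nu I}$.*

*Moreover, whatever the shape, if $\tau\le c\sqrt{\nu I}$ then every estimator of $a_S^{(1)}$ has expected $\ell_1$ error at least $c$ for some model in $\mathfrak M$. This holds even if the estimator is given the weights and all the other columns.*

It remains to say which shapes are of which kind. Let $g$ be the generic complex rank of $N$-way tensors of size $R\times\cdots\times R$. Counting parameters gives $g\ge R^N/(N(R-1)+1)$. The next lemma is proved in Appendix B.

**Lemma 3.5.**

- *(a) If $S\le g$, almost every shape is exposed.*
- *(b) If $S>g$, the reducible shapes contain a nonempty open set.*
- *(c) If $S\le R^{N-1}$, almost every shape is independent.*
- *(d) Let $S=R+1$. A shape is exposed if $\mathcal C\notin\mathbb T$ and reducible otherwise. If $N\ge3$ and it has no twins, then it is independent.*

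We call $\tau_0(\nu,I)$ the *critical weight* of a shape if Theorem 3.3 gives success for $\tau\ge C\tau_0$ and Theorem 3.4 gives failure for $\tau\le c\tau_0$. The following corollaries are immediate.

**Corollary 3.6** (One weak component). *Let $S=R+1$. For $N=2$, every shape has critical weight $\sqrt{\nu I}$. For $N\ge3$, the critical weight is as follows.*

| Shadows of the weak component | Critical weight |
|---|---|
| Their outer product is nonzero at some multi-index with no $N-1$ equal coordinates | $\sqrt\nu$ |
| They all equal the same $e_r$ | $\sqrt{\nu I}$ |
| All other cases | $\sqrt\nu\,I^{1/4}$ |

**Corollary 3.7** (Any number of weak components).

- *(a) Almost every shape has critical weight $\sqrt\nu$ if and only if $S\le g$.*
- *(b) If $g<S\le R^{N-1}$, a weight of order $\sqrt\nu\,I^{1/4}$ suffices for almost every shape, and it is critical on a nonempty open set of shapes.*
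- *(c) Fix a shape, and let $\nu=LI$ for a sufficiently large constant $L$. If $N\ge3$ and there are no twins, a share $\tau/\nu$ of order $I^{-\delta}$ suffices for some $\delta>0$. Otherwise a share bounded away from zero is necessary.*

As an example, let $N,R\ge3$, and take equal strong weights. Draw all factor entries independently from one nondegenerate distribution on a compact subinterval of $(0,\infty)$, and normalize the columns. By symmetry and the law of large numbers, each weak shadow tends to $e/R$ as the dimensions grow. A single weak component therefore has critical weight $\sqrt\nu$. When $\nu\asymp I$, it is detected although it contributes only about $I^{-1/2}$ counts per slice. Two weak components drawn in this way are twins in the limit, so they are not in general position.

## 4. Learning the Compression via Slice Averages

This section proves Theorem 3.3. The constants $c,C$, and those implicit in $O(\cdot)$, depend only on the quantities fixed there. We take $\eta$ small and $\nu/I$ large.

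We work on the events (E1)–(E4) and on a bounded number of further events supplied by Markov's inequality. The constants in the latter are chosen so that their failure probabilities sum to at most $\alpha$. One of them is $\|\mathcal X\|_1\le C\nu$, which gives

$$\bar\nu\le C\nu,\qquad \bar t\le C\sqrt{\nu I}.$$

No number above $S$ is certified on these events, so it is enough to show that $S$ is certified.

*Proof of Theorem 3.3(c).* By Assumption 2.1 and the Hahn–Banach theorem, each mode has a feature matrix $U$ with $U^{\mathsf T}A^{(n)}=\kappa\,\mathrm{Id}$. Applying (2.1) to the mean of a two-way marginal gives

$$\delta_{S-1}(EY)\ge\frac{\kappa^2\min_r\lambda_r}{qS}\ge c\tau.\tag{4.1}$$

Hence $\delta_{S-1}(Y)\ge c\tau-\bar t$. By Lemma 3.1, there is a constant $C_0$ such that the marginal test certifies $S$ whenever $\tau\ge C_0\sqrt{\nu I}$. ∎

For the other parts we may now assume

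$$\varepsilon\le C_0\zeta,\qquad\text{where }\zeta=\sqrt{I/\nu}\text{ is small.}\tag{4.2}$$

Fix a mode $n$, and let $m_i$ again be the mean total of slice $i$ in one piece. Define

$$h_i=\frac{1-e^{-m_i}}{m_i},\qquad \Gamma_n=\frac\nu q\,A^{(n)\mathsf T}\operatorname{diag}(h)A^{(n)},\qquad \Lambda=\operatorname{diag}(p,\varepsilon\omega).$$

Slices with $\mu_i=0$ have mean zero by Assumption 2.1, and we omit them. The next lemma shows that averaging acts on the $S$ numbers $A^{(n)\mathsf T}\phi$ almost deterministically.

**Lemma 4.1.** *Let $f$ be the slice average of features $\phi_m$, computed in a piece independent of them. Then*

$$A^{(n)\mathsf T}f=\Gamma_n\Lambda\Big(\mathop{*}_{m\ne n}A^{(m)\mathsf T}\phi_m\Big)+\xi,\qquad E\|\xi\|^2\le C/\nu.$$

*The eigenvalues of $\Gamma_n$ lie in $[c,C]$. Under (4.2), the first $R$ columns of $\Gamma_n$ equal $A^{(n)\mathsf T}\operatorname{diag}(\mu)^{-1}B^{(n)}+O(\sqrt\zeta)$.*

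*Proof.* We condition on the $\phi_m$, drop the superscript $n$, and write $s$ for the elementwise product in the statement. Given their number $z_i$, the counts in slice $i$ are independent draws from the normalized slice of $\mathcal M$. The $f_i$ are therefore independent, and

$$Ef_i=\frac\nu q\,h_i\,(A\Lambda s)_i,\qquad \operatorname{Var}f_i\le E\frac{\mathbf 1\{z_i>0\}}{z_i}+e^{-m_i}\le\frac3{m_i}.$$

Since $m_i\ge\nu\mu_i/q$, the variance of $a_r^{\mathsf T}f$ is at most $3q\|a_r\|_\mu^2/\nu$. This proves the first claim.

The upper bound on $\Gamma_n$ follows from $(\nu/q)h_i\le1/\mu_i$. For the lower bound, $1/h_i\le1+m_i$ and the Cauchy–Schwarz inequality give

$$y^{\mathsf T}\Gamma_ny\ge\frac\nu q\cdot\frac{\|Ay\|_1^2}{I+2\nu/q}\ge c\|y\|^2 .$$

For the last claim, put $\chi_i=(\nu/q)\mu_ih_i\in[0,1]$. Then

$$\sum_i\mu_i(1-\chi_i)\le\frac q\nu\sum_i\Big(m_ie^{-m_i}+m_i-\frac{\nu\mu_i}q\Big)\le\frac{qI}\nu+\varepsilon=O(\zeta).$$

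For $r'\le R$, the error in entry $(r,r')$ is

$$\sum_i\frac{a_{ir}a_{ir'}}{\mu_i}(1-\chi_i)\le\frac{\|a_r\|_\mu}{p_{r'}}\Big(\sum_i\mu_i(1-\chi_i)\Big)^{1/2}=O(\sqrt\zeta).\qquad∎$$

From now on we consider the pass $k=R$. Its first features send each component close to its shadow, up to a change of basis.

**Lemma 4.2.** *Assume (4.2), and let $Q_n=F_1^{(n)\mathsf T}B^{(n)}$. Then $Q_n$ and $Q_n^{-1}$ are bounded, and*

$$Q_n^{-1}F_1^{(n)\mathsf T}a_r^{(n)}=c_r^{(n)}+O(\sqrt\zeta)\qquad\text{for all }r.$$

*For $r\le R$, the left side is exactly $e_r$.*

*Proof.* Let $P=B^{(n)}\operatorname{diag}(p)B^{(n')\mathsf T}$. Then

$$\|qY/\nu-P\|_\square\le\varepsilon+q\bar t/\nu=O(\zeta).$$

The argument for (4.1) gives $\delta_{R-1}(P)\ge c$. By Lemma 3.1, the sign matrices satisfy $\sigma_R(U^{\mathsf T}PG)\ge c$ once $\zeta$ is small.

Now $U^{\mathsf T}PG=(U^{\mathsf T}B^{(n)})H$, where $H=\operatorname{diag}(p)B^{(n')\mathsf T}G$. Both factors are bounded, so $H^{-1}$ is bounded too.

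The first $R$ rows of $\Lambda A^{(n')\mathsf T}G$ form $H$, and its other rows are $O(\varepsilon)$. Let $\Omega=B^{(n)\mathsf T}\operatorname{diag}(\mu)^{-1}B^{(n)}$, whose eigenvalues lie in $[\kappa^2,R/\kappa^2]$. Lemma 4.1 and the normal equations for the shadow give

$$F_1^{(n)\mathsf T}a_r^{(n)}=H^{\mathsf T}B^{(n)\mathsf T}\operatorname{diag}(\mu)^{-1}a_r^{(n)}+O(\sqrt\zeta)=H^{\mathsf T}\Omega\,c_r^{(n)}+O(\sqrt\zeta).$$

Taking $r\le R$ shows that $Q_n=H^{\mathsf T}\Omega+O(\sqrt\zeta)$. The claims follow. ∎

*Proof of Theorem 3.3(a).* Let $\mathcal D$ and $\mathcal C$ belong to the fixed shape $\theta$. Multiply $\mathcal M[F_1]$ by $Q_n^{-1}$ in each mode. Then rescale the first mode by a diagonal matrix within $O(\eta)$ of the identity, so that the strong weights become those of $\theta$. By Lemma 4.2, the result is

$$\nu\,(\mathcal D+\varepsilon\,\tilde{\mathcal C}),\qquad \|\tilde{\mathcal C}-\mathcal C\|=O(\eta+\sqrt\zeta).$$

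These operations preserve rank and change distances by bounded factors. Since $\theta$ is exposed, for small $\eta$ and $\zeta$ we obtain

$$\operatorname{dist}(\mathcal M[F_1]/q,\mathcal R_{S-1})\ge c\nu\varepsilon=c\tau.$$

The noise in (E3) and the threshold of the core test are both $O(\sqrt\nu)$. The test therefore certifies $S$ when $\tau\ge C\sqrt\nu$. ∎

*Proof of Theorem 3.3(b).* Take a mode $n$ as in the definition of independence. Then

$$\bar Z=\frac\nu q\operatorname{diag}(d)^{-1/2}A^{(n)}\Lambda\Pi,$$

where row $r$ of $\Pi$ is $\bigotimes_{m\ne n}F_1^{(m)\mathsf T}a_r^{(m)}$. Lemma 4.2 gives $\sigma_S(\Pi)\ge c$. Also,

$$\|\operatorname{diag}(d)^{-1/2}A^{(n)}y\|\ge\frac{\|A^{(n)}y\|_1}{\sqrt{\sum_id_i}}\ge\frac{c\|y\|}{\sqrt\nu}.$$

Hence $\bar Z$ has rank $S$, and $\sigma_S(\bar Z)\ge c\tau/\sqrt\nu$.

Let $V$ be an orthonormal basis of the column space of $\bar Z$. It does not depend on $\mathcal X''$ or $\mathcal X'''$, so

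$$E\|V^{\mathsf T}W''\|^2\le SR^{N-1}\,E\max_i\frac{m_i}{d_i}\le SR^{N-1}\sqrt{2I}$$

by (2.3). The same holds for $W'''$. We may thus assume that both projections have norm at most $CI^{1/4}$.

Let $y$ be a unit vector in the row space of $\bar Z$, and put $z=\|\bar Zy\|\ge c\tau/\sqrt\nu$. With (E4), we get

$$y^{\mathsf T}Z''^{\mathsf T}Z'''y\ge z^2-CI^{1/4}z-C\sqrt I .$$

If $\tau/(\sqrt\nu\,I^{1/4})$ is large enough, this exceeds the threshold of the Gram test for every such $y$. The row space has dimension $S$, so the test certifies $S$. ∎

*Proof of Theorem 3.3(d).* We compare the features with a noiseless recursion. Put $\Xi_1^{(n)}=A^{(n)\mathsf T}F_1^{(n)}$. Form $\Xi_{t+1}^{(n)}$ by appending to $\Xi_t^{(n)}$ the vector $e$ and all vectors $\Gamma_n\Lambda(*_{m\ne n}s_m)$, where $s_m$ is a column of $\Xi_t^{(m)}$. These matrices have bounded size and bounded entries. Lemma 4.1 and induction give

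$$A^{(n)\mathsf T}F_T^{(n)}=\Xi_T^{(n)}+O(\nu^{-1/2}).\tag{4.3}$$

Since there are no twins, Lemma 4.2 yields a separation property: for all $r\ne r'$, rows $r$ and $r'$ of some $\Xi_1^{(n)}$ are at distance at least $c$.

We claim that this property, with the invertibility of the $\Gamma_n\Lambda$, forces each $\Xi_T^{(n)}$ to have rank $S$. The column spaces in $\mathbb R^S$ increase with $t$, and those at step $t$ determine those at step $t+1$. They have therefore stabilized by step $T$, at spaces $V_1,\dots,V_N$ that contain $e$.

Let $P_n$ be the span of the products $*_{m\ne n}v_m$ with $v_m\in V_m$. Then $P_n\supseteq V_m$ for $m\ne n$, and $V_n\supseteq\Gamma_n\Lambda P_n$. Thus

$$\dim V_n\ge\dim P_n\ge\dim V_m\qquad\text{for all }m\ne n.$$

All these dimensions must be equal, so $P_n=V_m$ whenever $m\ne n$. Because $N\ge3$, the $V_m$ are one and the same space, and this space is closed under elementwise multiplication. It contains $e$ and separates the coordinates. By polynomial interpolation it contains every $e_r$, which proves the claim.

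We now make the claim quantitative. The data $(\Xi_1^{(n)},\Gamma_n,p,\omega)$ lie in a compact semialgebraic set that does not depend on $I$, $\nu$, or $\tau$. This set is defined by the entry bounds, the separation property, the eigenvalue bounds of Lemma 4.1, and positive lower bounds on $p$ and $\omega$.

The minimum of $\min_n\sigma_S(\Xi_T^{(n)})$ over this set is a positive semialgebraic function of $\varepsilon\in(0,1]$. Semialgebraic functions of one variable grow at most polynomially [4, §2.6]. Applying this to the reciprocal shows that the minimum is at least $c\varepsilon^b$ for some $b\ge1$ and all small $\varepsilon$.

Put $\delta=1/(4b+2)$, and suppose that $\varepsilon\ge C\nu^{-\delta}$ with $C$ large. By (4.3), $\sigma_S(A^{(n)\mathsf T}F_T^{(n)})\ge c\varepsilon^b$. Selecting the feature $e$ in modes $3,\dots,N$ of $\mathcal M[F_T]$ gives the matrix

$$\nu\,\big(A^{(1)\mathsf T}F_T^{(1)}\big)^{\mathsf T}\Lambda\,\big(A^{(2)\mathsf T}F_T^{(2)}\big).$$

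Its $S$th singular value is at least $c\nu\varepsilon^{2b+1}$, and this bounds $\operatorname{dist}(\mathcal M[F_T],\mathcal R_{S-1})$ from below. By taking $C$ large, we make it any desired multiple of $\sqrt\nu$. The core test then certifies $S$. ∎

## 5. Lower Bounds for Rank Selection

This section proves Theorem 3.4. In every case $\varepsilon\le c$, so we may assume that $\varepsilon$ is small.

### 5.1. A Family of Models

Let $J=\lfloor I/(2R(S-R))\rfloor$ and $I_0=2R(S-R)J$. In each mode we use only $I_0$ indices, and all sums below run over these. Divide them into $R$ equal blocks. Divide the first block into $S-R$ groups, one for each weak component, with $J$ pairs of indices in each group.

Fix a small $\gamma>0$ depending on $\theta$. Let $b_r$ be $1-\gamma$ times the uniform distribution on the $I_0$ indices, plus $\gamma$ times the uniform distribution on block $r$. Put $B=[b_1,\dots,b_R]$.

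For $r>R$, let $w_r^{(n)}$ be supported on the group of component $r$ and equal to $\pm(\gamma/I_0)(1,-1)$ on each of its pairs. The *base model* has weights $\nu p$ and $\tau\omega$, strong factor matrices $B$, and weak columns

$$a_r^{(n)}=Bc_r^{(n)}+w_r^{(n)}.$$

For small $\gamma$, every factor entry lies between $1/(2I_0)$ and $2/I_0$. The vectors $w_r^{(n)}$ sum to zero on each block, so the shape is exactly $\theta$.

In each mode the $b_r$ and $w_r^{(n)}$ are linearly independent. The $\ell_1$ norm of a linear combination of them depends on neither $J$ nor the signs. The base model is therefore $2\kappa$-regular for some $\kappa>0$ depending only on $\theta$.

### 5.2. A Second-Moment Bound

Let the signs in certain groups be independent and uniform, and keep the others fixed. Denote the random signs by $\sigma$. Suppose that we have models in $\mathfrak M$ of the form

$$\mathcal M_\sigma=\mathcal M_*+\Delta_0+\sum_{r,\,\mathcal E}\Delta_{r,\mathcal E},\tag{5.1}$$

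where $r$ runs over the random groups and $\mathcal E$ over nonempty sets of modes. We require the following.

- The tensor $\mathcal M_*$ is nonrandom, has nonnegative rank below $S$, and has entries bounded below by a constant times $\nu/I_0^N$. The tensor $\Delta_0$ is nonrandom.
- Each $\Delta_{r,\mathcal E}$ is an outer product with a nonrandom coefficient of size $O(\tau)$. Its factor in mode $n\in\mathcal E$ is $w_r^{(n)}$. Its other factors are nonrandom and have entries $O(1/I_0)$.
- The tensors $\mathcal M_*$ and $\Delta_0$, and the nonrandom factors, do not change when an index moves within a random group.

Let $P_*$ be the Poisson law with mean $\mathcal M_*$, and let $\bar P$ be the average of the laws with means $\mathcal M_\sigma$. Write $\langle\mathcal U,\mathcal V\rangle_*=\sum_{\mathbf i}u_{\mathbf i}v_{\mathbf i}/m_{*,\mathbf i}$. For an independent copy $\sigma'$ of $\sigma$, the Poisson generating function gives

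$$1+\chi^2(\bar P,P_*)=E\exp\langle\mathcal M_\sigma-\mathcal M_*,\ \mathcal M_{\sigma'}-\mathcal M_*\rangle_* .$$

Terms of (5.1) with different labels are orthogonal in this inner product. Indeed, in some mode either their supports are disjoint, or a vector $w_r^{(n)}$ is summed against a constant. Hence

$$1+\chi^2(\bar P,P_*)=e^{\|\Delta_0\|_*^2}\,E\exp\Big(\sum_{r,\mathcal E}u_{r,\mathcal E}\prod_{n\in\mathcal E}\xi_{r,n}\Big).\tag{5.2}$$

Here $0\le u_{r,\mathcal E}\le C\tau^2/\nu$, and the $\xi_{r,n}$ are independent averages of $J$ uniform signs.

A single such average satisfies $Ee^{u\xi}\le e^{u^2/(2J)}$. For a product of at least two, condition on all but the first and use $|\xi|\le1$. For $0\le u<J$, this gives

$$E\exp(u\,\xi_1\xi_2\cdots)\le E\exp\frac{u^2\xi_2^2}{2J}\le\Big(1-\frac{u^2}{J^2}\Big)^{-1/2}.$$

Now apply Hölder's inequality to the boundedly many terms in (5.2). The divergence is as small as we wish if $\|\Delta_0\|_*$ is small and one of the following holds:

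- (i) there are no random terms;
- (ii) $\tau^2/(\nu\sqrt I)$ is small;
- (iii) only sets with $|\mathcal E|\ge2$ occur, and $\tau^2/(\nu I)$ is small.

In these cases we can make the total variation distance between $\bar P$ and $P_*$ at most $\alpha$. An honest rule returns $S$ with probability at most $\alpha$ under $P_*$. It then does so with probability at most $2\alpha$ under some $\mathcal M_\sigma$.

### 5.3. Proof of Theorem 3.4

*(a)* Take the base model with fixed signs. Let $\Delta_0$ be its last component and $\mathcal M_*$ the sum of the others. Then $\|\Delta_0\|_*^2\le C\tau^2/\nu$, and (i) applies.

*(b)* Take the base model with all signs random. By reducibility, $\mathcal C=\sum_n\mathcal D\times_nZ_n+\mathcal C'$. Put

$$\mathcal M_*=\nu\,\mathcal D\times_1B(\mathrm{Id}+\varepsilon Z_1)\cdots\times_NB(\mathrm{Id}+\varepsilon Z_N)+\tau\,\mathcal C'\times_1B\cdots\times_NB.$$

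For small $\gamma$ and $\varepsilon$, this is a sum of $S-1$ nonnegative rank-one tensors, and it is constant on products of blocks.

Expanding in $\varepsilon$ shows that $\mathcal M_*$ agrees with the part of the base model that contains no $w_r^{(n)}$, up to entries of size $O(\nu\varepsilon^2/I_0^N)$. Thus (5.1) holds with

$$\|\Delta_0\|_*^2\le C\nu\varepsilon^4\le Cc^4I/\nu\le Cc^4,$$

and (ii) applies.

*(c)* Here only the signs of the $w_S^{(n)}$ are random. We modify the base model so that the terms with $|\mathcal E|=1$ cancel.

Suppose first that there are twins. At least one of them is weak, so we may label them $r$ and $S$. Let $a_r^{(n)}$ be the base columns of component $r$. Replace the columns of the two components by

$$a_r^{(n)}-\frac{\lambda_S}{\lambda_r}w_S^{(n)}\qquad\text{and}\qquad a_r^{(n)}+w_S^{(n)}.$$

Their sum is $(\lambda_r+\lambda_S)\,a_r^{(1)}\circ\cdots\circ a_r^{(N)}$ plus terms $\Delta_{S,\mathcal E}$ with coefficients

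$$\lambda_S+\lambda_r(-\lambda_S/\lambda_r)^{|\mathcal E|}.$$

These coefficients are $O(\tau)$, and they vanish for $|\mathcal E|=1$. Let $\mathcal M_*$ be the merged component plus the $S-2$ others.

Suppose instead that $N=2$. Let $\Lambda_0=\nu\operatorname{diag}(p)$, and omit the subscript $S$ on $c$ and $w$. Replace the two strong factor matrices by

$$B-\lambda_Sw^{(1)}c^{(2)\mathsf T}\Lambda_0^{-1}\qquad\text{and}\qquad B-\lambda_Sw^{(2)}c^{(1)\mathsf T}\Lambda_0^{-1}.$$

The strong components and component $S$ now sum to

$$B\big(\Lambda_0+\lambda_Sc^{(1)}c^{(2)\mathsf T}\big)B^{\mathsf T}+\big(\lambda_S+\lambda_S^2\,c^{(2)\mathsf T}\Lambda_0^{-1}c^{(1)}\big)\,w^{(1)}w^{(2)\mathsf T}.$$

For small $\varepsilon$, the matrix $B(\Lambda_0+\lambda_Sc^{(1)}c^{(2)\mathsf T})$ is nonnegative. The first term therefore has nonnegative rank at most $R$. Let $\mathcal M_*$ be this term plus the other weak components.

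We must check that the modified models lie in $\mathfrak M$. For two weak twins, the shape is unchanged and the columns stay positive for small $\gamma$. The new columns are a fixed invertible combination of the base columns, so regularity holds after decreasing $\kappa$. In the other cases each factor entry changes by a relative amount $O(\varepsilon)$. The model then stays $\kappa$-regular, and its shape moves by $O(\varepsilon)\le\eta$. In every case $\Delta_0=0$, and (iii) applies.

*Estimation.* In the base model, let only the signs of $w_S^{(1)}$ be random. Changing one sign alters $2I_0^{N-1}$ means by $O(\tau/I_0^N)$ each. The two Poisson laws have $\chi^2$ divergence at most $\exp(C\tau^2/(\nu I))-1$.

For $\tau\le c\sqrt{\nu I}$, any guess of a given sign is therefore wrong with probability at least $1/4$. Given an estimator, guess on each pair the sign that is closer to it. Each wrong guess implies an $\ell_1$ error of at least $2\gamma/I_0$ on that pair. The expected total error is at least $J\gamma/(2I_0)$, which is a positive constant. ∎

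## 6. Conclusions & Future Work

We have given a rank criterion for Poisson tensor factorization that is honest for every mean tensor. At fixed order and rank, and under Assumption 2.1, it attains the minimax threshold for one weak component in every position. It also does so for several weak components in general position, up to the generic rank of the core.

Each feature of the model has a role. Counts can be thinned, and their variance is determined by their mean. Nonnegativity keeps the shadows away from zero. A third mode allows a small core to have large rank. Together these let us count components that are too weak to estimate.

Several questions remain. With several weak components we have not found the critical weight of every shape, and the exponent $\delta$ in Theorem 3.3(d) is not explicit. Our constants are not optimized, and the number of features in $F_T$ grows very quickly with $S_{\max}$, although parts (a)–(c) do not use them. We have not tested the method numerically. A practical version would probably combine CP-APR features with a sharper calibration of the core test. Ranks that grow with the dimension are also outside our analysis.

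## Appendix A. Proof of Lemma 3.1

Alon and Naor [2] give a deterministic polynomial-time algorithm that finds, for any matrix $Z$, sign vectors $u,v$ with $u^{\mathsf T}Zv\ge\rho\|Z\|_\square$. Here $\rho>0$ is an absolute constant.

Put $Y_0=Y$. For $t=1,\dots,k$, apply their algorithm to $Y_{t-1}$ to obtain $u_t,v_t$, and set

$$\pi_t=u_t^{\mathsf T}Y_{t-1}v_t,\qquad Y_t=Y_{t-1}-\pi_t^{-1}\,Y_{t-1}v_tu_t^{\mathsf T}Y_{t-1}.$$

Since $Y-Y_{t-1}$ has rank below $t$, we have $\pi_t\ge\rho\,\delta_{t-1}(Y)$. If some $\pi_t$ is zero, then $\delta_{k-1}(Y)=0$ and any sign matrices will do.

Otherwise let $U=[u_1,\dots,u_k]$ and $G=[v_1,\dots,v_k]$. The matrices $U^{\mathsf T}Y_tG$ are the successive Schur complements of $U^{\mathsf T}YG$, padded with zeros, and the $\pi_t$ are the pivots. Hence

$$\prod_{t=1}^k\sigma_t(U^{\mathsf T}YG)=\prod_{t=1}^k\pi_t\ge\rho^k\prod_{t=1}^k\delta_{t-1}(Y).$$

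Bounding the first $k-1$ singular values by (2.1) gives

$$\sigma_k(U^{\mathsf T}YG)\ge\rho^kk^{1-k}\delta_{k-1}(Y).\qquad∎$$

## Appendix B. Proof of Lemma 3.5

Let $\mathbb V_s$ be the Zariski closure of the complex $R\times\cdots\times R$ tensors of rank at most $s$. We use three standard facts.

1. The variety $\mathbb V_s$ is irreducible. Its dimension increases strictly with $s$ until it fills the space at $s=g$ [17, Chapter 5].
2. By Terracini's lemma, $\dim\mathbb V_s$ is the dimension of the sum of the tangent spaces to $\mathbb V_1$ at $s$ general points [17, Chapter 5].
3. The algebraic tangent cone of an irreducible variety at a point $\mathcal D$ has the same dimension as the variety. It contains every limit of $(\mathcal T_l-\mathcal D)/t_l$ with $\mathcal T_l$ in the variety and $t_l\to0$ [10, Chapter 9, §7].

The use of Terracini's lemma for tensor rank is developed further in [3].

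For $s\ge R$, consider the polynomial map

$$\Psi_s(\mathcal V,\omega,c)=\mathcal V+\sum_{r=R+1}^s\omega_r\,c_r^{(1)}\circ\cdots\circ c_r^{(N)},$$

where $\mathcal V\in\mathbb T$, the $\omega_r$ are unrestricted, and each $c_r^{(n)}$ sums to one. The space $\mathbb T$ is the sum of the tangent spaces to $\mathbb V_1$ at the points $e_r\circ\cdots\circ e_r$. When all $\omega_r\ne0$, the range of the differential of $\Psi_s$ is the sum of $\mathbb T$ and the tangent spaces at the other $s-R$ terms.

A change of basis in each mode brings any $s$ general rank-one tensors into this form, up to scaling. By fact 2, the differential has generic rank $\dim\mathbb V_s$. Its entries are real polynomials, so this rank is attained at almost every real point. In particular, $\dim\mathbb T=\dim\mathbb V_R$.

Fix $p$, and define

$$\mathbb K=\Big\{\mathcal V:\ \liminf_{t\downarrow0}t^{-1}\operatorname{dist}(\mathcal D+t\mathcal V,\mathcal R_{S-1})=0\Big\}.$$

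A shape is exposed exactly when $\mathcal C\notin\mathbb K$. The set $\mathbb K$ is a cone, and by fact 3 it lies in an algebraic set of dimension $\dim\mathbb V_{S-1}$.

We also have $\mathbb K+\mathbb T=\mathbb K$. Indeed, multiplying $\mathcal D+t\mathcal V+o(t)$ by $\mathrm{Id}+tZ_n$ in each mode does not increase its rank, and it adds $\sum_n\mathcal D\times_nZ_n$ to $\mathcal V$.

*(a)* Suppose that $\mathcal C\in\mathbb K$ for a set of $(\omega,c)$ of positive measure. Then $\Psi_S$ maps a set of positive measure into $\mathbb K$. Every polynomial that vanishes on $\mathbb K$ must therefore vanish on the whole image of $\Psi_S$. This gives $\dim\mathbb V_S\le\dim\mathbb V_{S-1}$, which contradicts fact 1 when $S\le g$. The nonexposed shapes form a semialgebraic set, so Fubini's theorem in $p$ completes the proof.

*(b)* If $S=R+1>g$, then $\mathbb T$ is the whole space and every shape is reducible.

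Otherwise, $\Psi_{S-1}$ has a surjective differential at some real point $(0,\omega',c')$ with $\omega'$ positive and summing to one. Its values at positive weights then cover a neighborhood of $\Psi_{S-1}(0,\omega',c')$. Every shape whose tensor $\mathcal C$ lies in this neighborhood is reducible. Such shapes form an open set, which is nonempty because we may add a last component of very small weight.

*(c)* Kronecker products of $N-1$ vectors that each sum to one span $\mathbb R^{R^{N-1}}$. The $R$ independent vectors $e_r\otimes\cdots\otimes e_r$ can thus be extended by such products to $S$ independent vectors. Some $S\times S$ minor is therefore a nonzero polynomial in the shadows, and it vanishes only on a null set.

*(d)* Let $S=R+1$. If $\mathbb K$ contained some $\mathcal V\notin\mathbb T$, it would contain $\mathbb T+\mathbb R_{>0}\mathcal V$. The Zariski closure of this set has dimension $\dim\mathbb V_R+1$, which is impossible. Hence $\mathcal C\notin\mathbb T$ implies that the shape is exposed. If $\mathcal C\in\mathbb T$, the shape is reducible with $\mathcal C'=0$.

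Finally, let $N\ge3$ and suppose that the shape is not independent. For every $n$, the outer product of the $c_S^{(m)}$ with $m\ne n$ is then diagonal. A nonzero diagonal rank-one tensor of order at least two has exactly one nonzero entry. Since the shadows sum to one, they must all equal the same $e_r$. Components $r$ and $S$ are therefore twins. ∎
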